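# The Price of Overlapping Views: Regret Bounds for the Active Perception Game on a Fixed Pool of Viewpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**— A robot that scores a plan by adding the information gains of its viewpoints overcounts whatever the views share. He et al. correct such errors online, but their regret bound keeps a term linear in the number of episodes $T$. We determine how far this term can be reduced when overlap is the source of error. We assume a fixed pool of $N$ viewpoints, submodular information, and exact reports of individual gains. Regret is measured against the best plan in each episode. For fixed plan length $n\ge2$, large $T$ and $(nT)^2\le N\le e^T$, the minimax regret is $\Theta(\sqrt{T\log N})$ if only the length of a plan is limited. It is $\Theta(T^{2/3}\log^{1/3}N)$ under a worst-case additive budget, and $\Theta(T)$ under two. For two-view plans, we determine the regret up to absolute constants for every graph of allowed pairs of locations, with viewpoints placed in the worst way. No fourth exponent occurs for any class of graphs.

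## I. INTRODUCTION

Evaluating the joint information of several views is expensive, so many exploration systems add individual gains instead. He, Tao, Spasojevic, Vijay Kumar and Chaudhari [1] list this independence assumption among the causes of erroneous information gain. Their robot learns an offset for each position in the plan and each bin of reported gain. Its regret is $O(T^{3/4})$ plus a multiple of the error of the best offsets, which in general is linear in $T$. The revised version [2] asks whether realistic assumptions on the error can make this term sublinear.

Overlap errors have a structure that offsets do not use. If independent samples from a distribution tend to overlap, then observing them lowers the reported gain of a typical viewpoint from that distribution. Reported gains can fall only so far, and this limits the total overlap. The difficulty is that budgets restrict how widely the robot can sample.

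We make the following contributions:

- We show that the algorithm of [1] can have regret $(n-1)T-2n$ when overlap is the only error, at any randomization level (Section IV-A).
- For a fixed and sufficiently large pool, we prove upper and lower bounds with exponents $1/2$, $2/3$ and $1$ for zero, one and two budgets (Section IV-B). They allow route constraints on $K$ locations and match in $T$, $N$ and $K$. Without budgets they also match in $n$.
- For two-view plans, we identify the graph parameter that determines the worst-case regret (Section IV-C).

The lower bounds hold for every robot that plays the game, whatever correction it learns. They use fixed scenes of independent landmarks observed without noise.

### A. Related Work

*1) Selection from individual gains:* Greedy selection of one element at a time achieves $1-1/e$ for monotone submodular objectives [4]. For batches ranked by individual gains, Jagalur-Mohan and Marzouk [5] give a factor that depends on the supermodularity ratio; see also [6]. Duplicate views drive that ratio down to $1/n$. Downie et al. [7] prove impossibility results when only small sets can be evaluated. Our upper bounds need no such ratio and no curvature assumption.

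*2) Random batches:* Kirsch et al. [8] study softmax sampling of individual scores empirically. Algorithm 1 applies this rule, with replacement, inside each location. The principle that a redundant random batch lowers many marginal gains comes from adaptive sampling [9]. It leads to a $1-1/e-\varepsilon$ approximation in $O(\varepsilon^{-2}\log N)$ rounds [10], the same scaling as our square-root bound. Those algorithms evaluate joint values of sets before committing to them, which the robot here cannot do. To our knowledge, the regret lower bounds, the exponent $2/3$ and the graph characterization are new.

*3) Tools:* Our potential is that of exponential weights [11], and our hard scenes use Ewens partitions [12], [13]. The ladders in Section IV-C are a ranked variant of the semi-ladders of [14], with adjacency complemented.

## II. PROBLEM FORMULATION

Let $X$ be a pool of $N\ge3$ viewpoints. Viewpoint $a$ yields a measurement $y_a$ of a scene $\xi$. Put $F(A)=I(\xi;y_A)$ and $F(B\mid A)=F(A\cup B)-F(A)$. We assume that $F$ is submodular, as it is when measurements are conditionally independent given $\xi$ [3]. Units are chosen so that $F(\{a\})\le1$.

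A *plan* is a list of $n$ viewpoints, with repetitions allowed. A viewpoint that sees nothing is *blank*. Blank entries model shorter plans.

**Definition 2.1 (Constraint):** A $(K,d)$-constraint consists of an assignment of the viewpoints to $K$ *cells*, a set of *routes* in $[K]^n$, and costs $c(a)\in\mathbb R_{\ge0}^d$. A plan is *feasible* if its sequence of cells is a route and its total cost is at most $1$ in each coordinate. At least one plan must be feasible.

For example, a cell can be a position, its viewpoints can be sensor headings, and the budgets can be time and energy.

**Definition 2.2 (Overlap Game):** The robot knows $T$ and the constraint. Nature fixes the joint law of the scene and measurements, and does not reveal it. Let $V_t$ be the set of viewpoints visited before episode $t$. For $t=1,\dots,T$:

1. Nature reports $m_t(a)=F(\{a\}\mid V_t)$ for all $a$. The erroneous gain of a plan $S=(a_1,\dots,a_n)$ is $\tilde I_t(S)=\sum_j m_t(a_j)$.
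2. The robot chooses a feasible plan $S_t$, possibly at random.
3. It receives the measurements, the true gain $I_t(S_t)=F(S_t\mid V_t)$, and the increments of this gain along the plan.

The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big[\max_{S\text{ feasible}}I_t(S)-I_t(S_t)\Big].\tag{1}$$
This is the benchmark of [2, Eq. (13)]. The comparator in [1] is weaker, since it plans with the best-fitting offsets. Our upper bounds therefore cover both benchmarks, while our lower bounds concern (1).

For a given constraint, the minimax regret is the infimum over robots of the supremum over scenes. Let $R_{K,d}$ be its supremum over $(K,d)$-constraints.

Write $U_t=\max_{S\text{ feasible}}\tilde I_t(S)$. Submodularity gives $m_{t+1}\le m_t$ and $\max_S I_t(S)\le U_t\le n$. In particular, every robot has regret at most $nT$.

## III. ACTIVE PERCEPTION ALGORITHMS

Each algorithm chooses a plan and then redraws its entries independently. None of them uses the true-gain feedback. For a compact convex set $P$ of distributions on $X$ and $\eta>0$, define
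$$x_t^P=\arg\max_{x\in P}\ \eta\langle x,m_t\rangle+H(x),\tag{2}$$
where $H$ is entropy in nats. Since $0\le H\le\ln N$,
$$\langle x_t^P,m_t\rangle\ge\max_{x\in P}\langle x,m_t\rangle-\frac{\ln N}{\eta}.\tag{3}$$

### A. Planning without Budgets

**Algorithm 1** (Softmax Redrawing, $d=0$)

1. Find a feasible plan that maximizes $\tilde I_t$.
2. Independently replace each entry by a viewpoint $a$ of the same cell, drawn with probability proportional to $e^{\eta m_t(a)}$.

The law in step 2 is (2), with $P$ the set of distributions on the cell.

### B. Planning with One Budget

Fix an integer $L\ge1$ and set $\eta=L\ln N$. Cut $[0,1]$ into $L$ bins of equal length, numbered $0,\dots,L-1$ in increasing order. The bin of $a$ is the one containing $m_t(a)$.

Let $P$ be the convex hull of the empirical distributions of feasible plans, and put $x_t=x_t^P$. Call a feasible plan *good* if $\tilde I_t(S)\ge U_t-4n/L$. Let $D_t(a)$ be the set of viewpoints that share the cell and bin of $a$ and cost no more than $a$.

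**Algorithm 2** (Cheaper Redrawing, $d=1$)

1. Find a good plan that minimizes $\sum_j1/x_t(D_t(a_j))$.
2. Independently replace each $a_j$ by a draw from $x_t$ conditioned on $D_t(a_j)$.

Every outcome of step 2 is feasible.

### C. Planning Two Views

Let $n=2$ and keep $x_t$ as above. Let $\Gamma_t(a)$ be the set of $b$ such that $(a,b)$ is feasible and $m_t(a)+m_t(b)\ge U_t-9/L$.

**Algorithm 3** (Partner Redrawing)

1. Choose as first entry a viewpoint $a$ that maximizes $x_t(\Gamma_t(a))$.
2. Draw the second entry from $x_t$ conditioned on $\Gamma_t(a)$.

## IV. ANALYSIS

Throughout this section,
$$n\ge2,\qquad T\ge2^{12},\qquad N\ge(nT)^2,\tag{4}$$
and $c_0=1/5600$. Constants are not optimized.

### A. Regret of Learned Offsets

In the form analyzed in [1], the robot maximizes $\sum_j(m_t(a_j)+\delta_{t,j,\mathrm{bin}(a_j)})$ for learned offsets $\delta$. It then replaces each entry, with probability $\tau$, by a uniform viewpoint.

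**Proposition 4.1:** Assume (4), and let all plans be feasible. For any number of bins, there is a scene on which this robot has regret at least $(n-1)T-2n$, for every $\tau$ and every choice of offsets.

*Proof:* Take $nT$ independent landmarks with distinct entropies, all in the top bin and in $(1-1/T,1)$. Give each landmark $n$ viewpoints that reveal it alone. All other viewpoints are blank. At least $n$ landmarks are unseen before each episode, so the best plan gains at least $n-n/T$.

The maximizing plan sees no unseen landmark except possibly the one of largest entropy. Indeed, an entry that saw another could be moved to an unused viewpoint of the largest, which raises its score and keeps its offset. A uniform replacement is non-blank with probability $n^2T/N\le1/T$. The expected gain per episode is therefore at most $1+n/T$. ∎

### B. Regret under Zero, One and Two Budgets

**Theorem 4.1 (Three Rates):** Assume (4). For $K\ge1$, put
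$$B_0=\min\{T,\sqrt{KT\ln N}\},\qquad B_1=\min\{T,(K\ln N)^{1/3}T^{2/3}\}.$$
Then

(a) $c_0\,nB_0\le R_{K,0}\le3nB_0$;

(b) $c_0B_1\le R_{K,1}\le18n(1+\ln4n)^{1/3}B_1$;

(c) $c_0T\le R_{K,d}\le nT$ for all $d\ge2$.

The proof is in Appendix B.

The exponents have a common explanation. A hard scene consists of groups of viewpoints, each lasting about $L\ln N$ episodes. A robot that stays inside a group loses order $1/L$ to overlap. A robot that mixes groups loses order $1/L$ by taking inferior views. With one cell and no budget, Nature can separate $L$ groups by their gains, which gives $T\approx L^2\ln N$. One budget also lets it vary how a gain is split between two views. This gives $L^2$ groups and $T\approx L^3\ln N$. Two budgets can separate any number of groups.

**Remark 4.1 (Whole mission):** Let $O$ be the union of any $T$ fixed feasible plans. Submodularity gives $F(O)-F(V_t)\le T\max_SI_t(S)$. In each episode, this gap is therefore multiplied by $1-1/T$, up to an additive error no larger than the regret of the episode. Hence
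$$\mathbb EF(V_{T+1})\ge(1-1/e)F(O)-\mathrm{Reg}.$$

**Remark 4.2 (Changing pools):** Sublinear regret is impossible if Nature may supply $N$ new viewpoints in every episode. Let $n-1$ random ones each see a private landmark of unit entropy, and let the rest share one. Any robot gains at most $1+n^2/N$ in expectation, while the best plan gains $n$.

### C. Regret for Every Graph

Let $n=2$ and $d=0$. Let the cells be the vertices of a finite undirected graph $\mathcal G$ with at least one edge, where loops are allowed. The routes are the adjacent pairs $u\sim v$. Let $R_{\mathcal G}$ be the minimax regret for the worst assignment of the $N$ viewpoints to vertices.

**Definition 4.1 (Ladder):** An *$L$-ladder* is a list of edges $u_iv_i$ with ranks $\rho_i\in\{0,\dots,L-1\}$ such that, for $i\ne j$,
$$v_i\not\sim v_j,\qquad\text{and}\qquad u_i\sim v_j\ \text{ only if }\ \rho_i<\rho_j.$$
Let $\nu_L\ge1$ be the greatest length of an $L$-ladder.

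The $v_i$ in a ladder are distinct, so $\nu_L$ is finite.

**Theorem 4.2 (Characterization):** Assume (4) with $n=2$. Let $L^*$ be the least positive integer $L$ with $\nu_LL^2\ln N\ge T$. Then
$$c_0\,T/L^*\le R_{\mathcal G}\le42\,T/L^*.$$

The proof is in Appendix B.

**Corollary 4.1:** Assume (4) with $n=2$, and $N\le e^T$. For any nonempty class of such graphs, $\sup_{\mathcal G}R_{\mathcal G}$ has order $\sqrt{T\ln N}$, $T^{2/3}\ln^{1/3}N$ or $T$, with constants depending only on the class.

*Proof:* Let $\bar\nu_L$ be the supremum of $\nu_L$ over the class. If $\bar\nu_L$ is bounded in $L$, Theorem 4.2 gives the first rate. If $\bar\nu_1=\infty$, it gives the third.

In the remaining case, the class has arbitrarily long ladders. Any $L$ edges of a ladder form an $L$-ladder once their ranks are renumbered, so $\bar\nu_L\ge L$. Edges of equal rank form a $1$-ladder, so $\bar\nu_L\le L\bar\nu_1$. This gives the second rate. ∎

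## V. DISCUSSION

For overlap errors on a fixed pool, the linear term of [1] can be removed under at most one budget, and in general cannot be removed under two. The improvement comes from redrawing viewpoints among near-equivalent alternatives. The lower bounds rely on the information restriction of the game. They do not apply to a robot that can evaluate joint gains before it moves.

Three questions remain. The bounds in Theorem 4.1(b) do not match in $n$. We have no classification like Corollary 4.1 for longer plans. Finally, Algorithm 1 needs only one planner call per episode, but Algorithm 2 optimizes over up to $N^n$ plans, and we do not give an efficient version for large $n$.

## APPENDIX

### A. Lemmas

Put $\Delta_t=m_t-m_{t+1}\in[0,1]^X$. Let $\mathbb E_t$ denote expectation given the history before episode $t$.

**Lemma 5.1:** Suppose that, given the history, the entries of $S_t$ are independent with laws $p_1,\dots,p_n$. Then the conditional expected regret of episode $t$ is at most
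$$U_t-\sum_{j=1}^n\langle p_j,m_t\rangle+\sum_{j=2}^n\mathbb E_t\langle p_j,\Delta_t\rangle.\tag{5}$$

*Proof:* The first entry adds $\langle p_1,m_t\rangle$ in expectation. By independence and submodularity, entry $j\ge2$ adds
$$\sum_ap_j(a)\,\mathbb E_tF(\{a\}\mid V_t\cup\{a_1,\dots,a_{j-1}\})\ge\mathbb E_t\langle p_j,m_{t+1}\rangle.$$
Sum over $j$ and use $\max_SI_t(S)\le U_t$. ∎

**Lemma 5.2:** For any fixed $P$, every run of the game satisfies $\sum_{t=1}^T\langle x_t^P,\Delta_t\rangle\le1+\eta$.

*Proof:* Let $\Phi(m)=\max_{y\in P}\eta\langle y,m\rangle+H(y)$ and $x=x_t^P$. Then $x$ minimizes $\mathrm{KL}(\cdot\|\pi)$ over $P$, where $\pi\propto e^{\eta m_t}$. For such a minimizer over a convex set, the Pythagorean inequality [15] states that $\mathrm{KL}(y\|\pi)\ge\mathrm{KL}(y\|x)+\mathrm{KL}(x\|\pi)$ for all $y\in P$. Equivalently,
$$\eta\langle y,m_t\rangle+H(y)\le\Phi(m_t)-\mathrm{KL}(y\|x).$$
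Subtract $\eta\langle y,\Delta_t\rangle$ and maximize over $y$. The Gibbs variational principle gives
$$\Phi(m_{t+1})-\Phi(m_t)\le\ln\sum_ax(a)e^{-\eta\Delta_t(a)}\le-(1-e^{-\eta})\langle x,\Delta_t\rangle.$$
The last step uses $e^{-\eta z}\le1-(1-e^{-\eta})z$ on $[0,1]$. Now sum over $t$, and use $\Phi(m_1)-\Phi(m_{T+1})\le\eta$ and $\eta/(1-e^{-\eta})\le1+\eta$. ∎

**Remark 5.1:** The gains in Definition 2.2 average over the values of past measurements. For Gaussian scenes and for our landmark scenes, those values do not affect the gains. If gains are instead conditioned on realized values and measurements are conditionally independent, Lemma 5.1 still holds by the chain rule. Our upper bounds then remain valid provided no individual gain ever increases.

**Lemma 5.3:** In Sections III-B and III-C, there is a random feasible plan whose mean empirical distribution is $x_t$ and which is good with probability at least $3/4$.

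*Proof:* Write $x_t$ as a convex combination of empirical distributions of feasible plans. By (3), the nonnegative variable $U_t-\tilde I_t(S)$ has mean at most $n\ln N/\eta=n/L$. Apply Markov's inequality. ∎

We now construct the hard scenes. Assume (4), and let $k,L$ be positive integers with
$$kL^2\ln N\ge T,\qquad L\le2\sqrt T.\tag{6}$$
Put
$$G=\lceil T/(2L\ln N)\rceil\le kL,\qquad M=\lfloor N/(4G)\rfloor.$$
Choose $G$ distinct pairs $(i,g)\in[k]\times\{0,\dots,L-1\}$. Each pair is a *group* of $M$ *sites*, with *type* $i$ and *generation* $g$. We use two layouts. In both, the viewpoints not attached to sites are blank, and there are at least $N/2\ge G$ of them.

*Room layout* ($s=n$). Each site has one viewpoint. The constraint must allow every plan whose entries all have one type, and must forbid every plan that contains two types.

*Pair layout* ($s=2$). Each site has a *left* and a *right* viewpoint, and each type has a rank $\rho_i\in\{0,\dots,L-1\}$. The constraint must satisfy three conditions:

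- A feasible plan has at most two non-blank entries, at most one of them right.
- Any left and right viewpoints of the same type occur together in some feasible plan.
- A left viewpoint of type $i$ and a right viewpoint of type $j\ne i$ occur together only if $\rho_i<\rho_j$.

**Lemma 5.4:** In either layout, every robot has regret at least $sT/(2800L)$ on some scene.

*Proof:* We draw the scene at random before play begins and bound the average regret. We may therefore fix the robot's coins.

*Step 1: the scene.* Let $\theta=32sL$. Independently in each group, partition the sites into *classes* by the Ewens law, which gives a partition $\Pi$ probability proportional to $\prod_{C\in\Pi}\theta(|C|-1)!$. We use its sequential description [13, Ch. 3]. If the sites are exposed in any fixed order, then the site exposed after $r$ others starts a new class with probability $\theta/(\theta+r)$, whatever the partition of those $r$ sites. For $r\le2s$, this probability is at least $q:=16/17$.

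Each class receives its own landmarks. All landmarks are independent, and their laws depend only on the group. A viewpoint reveals exactly the values of the landmarks it sees, so $F$ is a weighted coverage function.

In the room layout, a class of generation $g$ has one landmark of entropy $1-g/(2L)>1/2$, seen by all its viewpoints.

In the pair layout, put $\epsilon=1/(16L)$. A class of group $(i,g)$ has three landmarks:

| Seen by | Entropy |
|---|---|
| all its viewpoints | $1/4$ |
| its left viewpoints | $\epsilon(L+\rho_i-g)\in(0,1/8]$ |
| its right viewpoints | $1/4+\epsilon(2L-\rho_i-g)\in(1/4,3/8]$ |

*Step 2: what the robot knows.* After each episode, tell the robot the entire class of each site it used. Together with its own plans, this determines all reports and all gain feedback. Call a site *fresh* if its class has not been used.

A history tells the robot only that certain sets are classes, along with the values of some of their landmarks. The Ewens weights are products over classes. Hence, given the history, the fresh sites of the groups again have independent Ewens partitions with parameter $\theta$.

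Call a group *open* if it has at least $2s$ fresh sites, and *closed* otherwise. Call an episode *regular* if some group is open at its start and the plan uses fewer than $s/4$ distinct fresh sites from closed groups. Regularity is determined by the history.

*Step 3: many episodes are regular.* By (4) and (6), we have $\ln N\ge18$ and
$$GL\le T/36+2\sqrt T\le T/16.$$
Since $M\ge N/(8G)$,
$$\frac M\theta\ge\frac N{256sGL}\ge\frac N{16sT}\ge\frac{\sqrt N}{16}\ge N^{1/4}.$$
The total number of classes is a sum of independent Bernoulli variables with mean at least $G\theta\ln(1+M/\theta)\ge4sT$. By Chebyshev's inequality, it is at least $2sT$ with probability at least $1/2$.

On that event, at least $sT$ sites are fresh before every episode, because an episode uses at most $s$ classes. Closed groups hold fewer than $2sG<sT$ fresh sites, so some group is always open.

Over the whole game, at most $2sG$ fresh sites are taken from closed groups. Thus at most $8G\le T/2$ episodes take $s/4$ or more of them. The expected number of regular episodes is therefore at least $T/4$.

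Regret is nonnegative in every episode. It now suffices to show that each regular episode has conditional expected regret at least $s/(700L)$.

*Step 4: regular episodes in the room layout.* Let $z<n/4$ be the number of distinct fresh sites that the plan takes from closed groups.

Suppose the plan is entirely blank, or its type has no open group. Then it gains at most $z$. A plan of $n$ fresh sites from an open group gains at least $qn/2$ in expectation. The expected regret is therefore at least $n/5$.

Otherwise, let $Q$ be the open group of smallest generation in the plan's type, and let $h$ be the entropy of its landmarks. Suppose the plan contains $r$ distinct fresh sites of $Q$. Apart from the first occurrences of these $r+z$ sites, it has $n-r-z$ entries, which we call *weak*. A weak entry contributes at most $h-1/(2L)$.

Expose the $r$ sites in order. Call an entry a *collision* if its site joins an earlier class. A collision contributes nothing. The expected number of collisions is
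$$\sum_{j=0}^{r-1}\frac j{\theta+j}\ge\binom r2\frac1{33nL}.$$

Since $Q$ is open, we can assign in advance to each of the $n$ entries its own spare fresh site of $Q$, outside the plan. Expose the spares after the $r$ sites. Each starts a new class with conditional probability at least $q$. Whenever the spare of a weak entry or collision does so, exchange that entry's contribution for the spare's landmark. This leaves at most $n$ distinct landmarks of one type, and a feasible plan sees them all. Hence the expected regret is at least
$$q\left[\frac{n-r-z}{2L}+\frac12\binom r2\frac1{33nL}\right].$$
If $r\le n/2$, the first term in brackets is at least $n/(8L)$. If $r>n/2$, then $\binom r2\ge n^2/9$, so the second is at least $n/(594L)$. In both cases the bound is at least $n/(700L)$.

*Step 5: regular episodes in the pair layout.* A fresh left viewpoint of group $(i,g)$ and a fresh right viewpoint of group $(j,g')$ together gain
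$$3/4+\epsilon(3L+\rho_i-\rho_j-g-g')\tag{7}$$
if their classes differ, and $1/4$ less otherwise. Every other feasible plan gains at most $3/4$. Indeed, two left viewpoints gain at most $3/8$ each. A left and a right viewpoint that are not both fresh gain at most $1/4+1/8+3/8$.

Let $g^*$ be the smallest generation of an open group, and put
$$v^*=3/4+\epsilon(3L-2g^*)\ge3/4+\epsilon.$$
Two given fresh sites of that group lie in different classes with probability at least $q$. In that case the best plan gains at least $v^*$.

By regularity, every fresh site in the plan belongs to an open group, and so has generation at least $g^*$. There are two cases.

First suppose the plan does not contain a fresh left and a fresh right viewpoint from the same group. Then it gains at most $v^*-\epsilon$. This is because, in (7), different types force $\rho_i-\rho_j\le-1$, and different generations force $g+g'\ge2g^*+1$. The expected regret is at least $q\epsilon=1/(17L)$.

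Now suppose it does contain such a pair. The two sites, which may coincide, share a class with probability at least $1/(1+\theta)$. Given this, another fresh site of the group lies in a different class with probability at least $q$. Using its left viewpoint instead would gain $1/4$ more. The expected regret is at least $q/(260L)\ge2/(700L)$. ∎

### B. Proof of Theorems

*Proof of Theorem 4.1, upper bounds:* The bound $nT$ is always available and proves (c).

(a) Run Algorithm 1. By (3), the first two terms of (5) total at most $n\ln N/\eta$. Each cell supplies at most $n$ of the laws $p_j$. Applying Lemma 5.2 to each nonempty cell gives
$$\mathrm{Reg}\le\frac{nT\ln N}\eta+nK(1+\eta).$$
With $\eta=\sqrt{T\ln N/K}$, this is at most $3n\sqrt{KT\ln N}$ when $K\le T$. When $K>T$, we have $B_0=T$. This argument also allows the routes to change between episodes.

(b) Run Algorithm 2. Fix an episode, and put $w=KL$ and $Z(a)=1/x_t(D_t(a))$.

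Within one cell and bin, the viewpoints with $Z(a)\ge z$ all lie in $D_t(a^*)$, where $a^*$ is the most expensive of them. They therefore have mass at most $1/z$. Summing over cells and bins gives $x_t\{Z\ge z\}\le w/z$. Integrating this tail bound,
$$\sum_ax_t(a)\min\{Z(a),4nw\}\le w(1+\ln4n).$$

For the random plan of Lemma 5.3, each of the following events has probability at most $1/4$:

- the plan is not good;
- some entry has $Z(a_j)\ge4nw$;
- $\sum_j\min\{Z(a_j),4nw\}>4nw(1+\ln4n)$.

So some good plan has $\sum_jZ(a_j)\le4nw(1+\ln4n)$. The algorithm's laws consequently satisfy $\sum_jp_j\le4nw(1+\ln4n)\,x_t$ pointwise. Redrawing preserves bins, so $\sum_j\langle p_j,m_t\rangle\ge U_t-5n/L$.

Put $\Lambda=K(1+\ln4n)\ln N$. Lemmas 5.1 and 5.2, with $1+\eta\le2L\ln N$, give
$$\mathrm{Reg}\le5nT/L+8n\Lambda L^2.$$
If $T\ge\Lambda$, take $L=\lfloor(T/\Lambda)^{1/3}\rfloor$ to obtain $18n\Lambda^{1/3}T^{2/3}$. If $T<\Lambda$, the bound $nT$ is smaller. ∎

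*Proof of Theorem 4.1, lower bounds:* In each part, the routes are those that stay in one cell. Blank viewpoints have zero cost, and every cell in use contains one. The parameters below satisfy (6). Each bound follows from Lemma 5.4 and $\lceil z\rceil\le2\max\{1,z\}$.

(a) Use the room layout with $k=K$, one cell per type, and $L=\lceil\sqrt{T/(K\ln N)}\rceil$.

(b) Use the pair layout with $L=\lceil(T/(K\ln N))^{1/3}\rceil$ and $k=KL$. There is one type for each cell and rank $\rho$. Its left viewpoints cost $2/5+\rho/(20L)$ and its right viewpoints cost $3/5-\rho/(20L)$.

Three non-blank entries cost at least $6/5$, and two right entries cost more than $1$. A left viewpoint of rank $\rho$ and a right viewpoint of rank $\rho'$ fit in one plan exactly when they share a cell and $\rho\le\rho'$. All the conditions of the layout hold.

(c) Use the pair layout with one cell, $L=1$ and $k=T$. In the first two budgets, a left viewpoint of type $i$ costs
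$$\Big(\frac25+\frac i{20T},\ \frac25-\frac i{20T}\Big),$$
and a right viewpoint costs $(1,1)$ minus this vector. All further costs are zero. The first budget excludes three non-blank entries and two right entries. A left viewpoint of type $i$ and a right viewpoint of type $j$ fit exactly when $i=j$. ∎

*Proof of Theorem 4.2:* For the upper bound, run Algorithm 3 and fix an episode. Call $a$ and $b$ *partners* if $b\in\Gamma_t(a)$. This relation is symmetric.

Take a maximal set of good plans $(a_i,b_i)$ such that no entry of one is a partner of an entry of another. Order each so that $m_t(a_i)\le m_t(b_i)$, and let $\rho_i$ be the bin of $a_i$. For $i\ne j$,
$$m_t(b_i)+m_t(b_j)\ge U_t-8/L,$$
since the sum is at least the erroneous gain of one of the two plans. If $\rho_i\ge\rho_j$, then also
$$m_t(a_i)+m_t(b_j)\ge m_t(a_j)+m_t(b_j)-1/L\ge U_t-9/L.$$
These pairs are not partners, so their cells are not adjacent. The cells of the chosen plans therefore form an $L$-ladder, and there are at most $\nu_L$ chosen plans.

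Let $W$ be the union of the sets $\Gamma_t(a_i)$ and $\Gamma_t(b_i)$. Every good plan has an entry in $W$. For chosen plans this holds because their two entries are partners, and for the others it follows from maximality. Lemma 5.3 gives $x_t(W)\ge3/8$. Hence some $\Gamma_t(a)$ has mass at least $3/(16\nu_L)$, and the algorithm's second law satisfies $p_2\le6\nu_Lx_t$. Lemmas 5.1 and 5.2 yield
$$\mathrm{Reg}\le9T/L+12\nu_LL\ln N.$$
If $L^*\ge2$, take $L=L^*-1$. Then $\nu_LL^2\ln N<T$, so the regret is at most $21T/L\le42T/L^*$. If $L^*=1$, use the bound $2T$.

For the lower bound, take a longest $L^*$-ladder. Keep $k\ge\nu_{L^*}/2$ of its edges so that either all their vertices $v_i$ have loops or none does. Put $L=2L^*$. Since $\nu_{L'}\ge1$ for every $L'$, we have $L^*\le\lceil\sqrt{T/\ln N}\rceil\le\sqrt T$, and so (6) holds.

If the $v_i$ have loops, place the viewpoints of type $i$ at $v_i$. This is a room layout. If they have none, place the left viewpoints of type $i$ at $u_i$ and the right viewpoints at $v_i$. With the ladder's ranks, this is a pair layout. Blank viewpoints may be placed anywhere. In both cases $s=2$, and Lemma 5.4 gives regret at least $T/(2800L^*)$. ∎
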